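# A Short Proof for Probe and Adjust in Weakly Better Reply Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Huttegger, Skyrms and Zollman showed that in a finite weakly better reply game, if probes are sufficiently rare, the learning rule *probe and adjust* plays a strict Nash equilibrium with high probability in each sufficiently late period. We give a short, self-contained proof of this theorem. A single sequence of isolated probes leads from every action profile to a strict equilibrium. A binomial formula and a union bound show that this sequence has probably occurred recently and that its effect has not been undone. No stationary distributions, resistance trees or other results about Markov chains are used.

## 1 Introduction

How little do players need to know in order to learn an equilibrium? The study of low-rationality learning approaches this question by taking away their beliefs and most of their memory. Probe and adjust is an extreme case. A player repeats her action until she happens to try another, and she takes the experiment back if her payoff falls. Huttegger, Skyrms and Zollman (2013, Theorem 4) show that, with rare experiments, this leads to strict Nash equilibria with high probability in every finite *weakly better reply game*. These games include Lewis signaling games with equally many states, signals and acts, and the basic Bala-Goyal network game.

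If players take turns, the reason is easy to see: there is always a route to a strict equilibrium, and no lone probe has a lasting effect there (Skyrms 2012; Huttegger and Skyrms 2012). The difficulty is that independent probes sometimes overlap, and overlapping probes can destroy an equilibrium. Following Marden et al. (2009), Huttegger et al. deal with this by the theory of stochastic stability. They enlarge the state space, estimate resistances, rearrange trees, and appeal to Young's (1993) characterization of the limiting stationary distribution.[^1]

In this paper we avoid that theory by looking only at the recent past. If the probe rate is $\varepsilon$, a stretch of order $1/\varepsilon$ periods is long enough to contain any given sequence of probes, and too short for an overlap to be likely. We show that one sequence works for all starting profiles, so that whatever happened earlier can be ignored.

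We first describe the learning rule and illustrate the idea in a signaling game. We then state the theorem, compare the argument with earlier ones, and note two other rules to which it applies. The complete proofs are in the appendix.

## 2 Probe and Adjust

Each player has a clock that occasionally prompts her to experiment. More formally, let $\Gamma$ be an $N$-player game with finite action sets $A_i$ and payoff functions $u_i$ on $A=A_1\times\cdots\times A_N$. Write $a_t$ for the profile played in period $t$. Fix a probe rate $0<\varepsilon<1$ and a tie-breaking probability $0<q<1$.

It is convenient to draw all random choices in advance. For each player $i$ and period $t\ge1$ there is a *clock*, which rings with probability $\varepsilon$; an action $x_{it}$, uniform on $A_i$; and a *coin* $c_{it}$, which shows *revert* with probability $q$ and *keep* otherwise. All these draws are independent.

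*Initialization:* The profile $a_0$ is chosen uniformly at random, and nobody probes in period 0.

*Probe:* In period $t\ge1$, a player $i$ who did not probe in period $t-1$ probes, by playing $x_{it}$, if her clock rings. If it does not ring, she repeats her last action.

*Adjust:* If $i$ probed in period $t$, she plays $x_{it}$ again in period $t+1$ if $u_i(a_t)>u_i(a_{t-1})$, or if these payoffs are equal and $c_{it}$ shows *keep*. Otherwise she returns to her action of period $t-1$.[^2]

## 3 A Signaling Game

Consider the Lewis signaling game with two equiprobable states, two signals and two acts, in strategic form. The sender has two separating strategies $\sigma,\sigma'$ and two pooling ones. The receiver has the corresponding strategies $\rho,\rho'$ and two that ignore the signal. The common payoff is 1 at the signaling systems $(\sigma,\rho)$ and $(\sigma',\rho')$, it is 0 at $(\sigma,\rho')$ and $(\sigma',\rho)$, and it is $1/2$ elsewhere.

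Suppose that three probes are completed one after another, with ties resolved in favor of the new action:

1. The sender tries $\sigma$.
2. The receiver tries $\rho$.
3. The sender tries $\sigma$.

After the first probe, the sender plays $\sigma$, or she pools against $\rho'$, or the profile is $(\sigma',\rho')$. After the second, the players are at a signaling system or the sender pools against $\rho$. After the third, they are at a signaling system.

An observer who sees these three probes therefore knows that the players are signaling, without knowing where they started. Further isolated probes have no lasting effect. We call such a sequence a *fixing word*, a term taken from the study of Boolean networks (Aracena et al. 2020).

## 4 Weakly Better Reply Games

Nothing in this example is special to signaling. A profile is a *strict Nash equilibrium* if every unilateral deviation strictly lowers the deviator's payoff. A *weakly better reply path* is a finite sequence of profiles in which, at each step, one player changes her action without lowering her payoff. In a *weakly better reply game*, such a path leads from every profile to some strict Nash equilibrium.

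The following is Theorem 4 of Huttegger et al. (2013), with a bound on how late the period has to be.[^3]

**Theorem 1** *Let $\Gamma$ be a finite $N$-player weakly better reply game, let $0<q<1$, and let $p<1$. There are $\varepsilon_0>0$ and a positive integer $m$ such that, under probe and adjust with any rate $0<\varepsilon<\varepsilon_0$,*

$$\Pr(a_n\text{ is a strict Nash equilibrium})\ge p\qquad\text{for every } n\ge m\lceil1/\varepsilon\rceil .$$

The idea is to divide the periods leading up to $n$ into $m$ blocks of length $\lceil1/\varepsilon\rceil$. The probability that the probes in a block form a given fixing word has a positive limit as $\varepsilon\to0$. So for large $m$ some block is likely to contain the word. With $m$ fixed, the probability that two probes in these blocks interfere is only of order $\varepsilon$.

Let us compare this with earlier work. The picture of probes arriving one at a time is the intuition that Huttegger et al. offer for their theorem, although their proof takes another route. Comparing the time needed to reach a set with the time needed to leave it is the idea behind Ellison's (2000) radius and modified coradius theorem. That theorem offers a way around the rearrangement of trees, but one still needs the enlarged state space, the resistance estimates, and the general theorem itself. Reductions to an embedded chain, as in Fudenberg and Imhof (2006), likewise go through stationary distributions. Arslan and Yüksel (2017) analyze a different learning rule by showing that it mimics an absorbing process with high probability.

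Two of our devices are borrowed. The existence of a fixing word, when each state can separately be led to a fixed point, is a standard observation about automata (Aracena et al. 2020; Gadouleau and Richard 2018). Searching the recent past for random updates that make the earlier state irrelevant is the idea of coupling from the past (Propp and Wilson 1996). Our contribution is to combine them so that success is guaranteed by an event involving only the independent clocks, actions and coins. We never have to condition on the state of play, or follow what overlapping probes do.

## 5 Other Learning Rules

The same proof allows players to differ, as Huttegger et al. remark that their result should.

**Proposition 2** *Fix $0<\kappa\le1$ and $q_1,\dots,q_N\in[0,1)$. Theorem 1 remains true if player $i$ has tie-breaking probability $q_i$ and a constant probe rate $\varepsilon_i\in[\kappa\varepsilon,\varepsilon]$.*

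It also covers the rule of Marden et al. (2009). There each player has a baseline action and a baseline payoff. She plays the baseline action unless her clock rings, in which case she plays a uniformly random action. If she plays a different action and earns strictly more than her baseline payoff, that action and payoff become her new baselines. If she plays a different action and does not earn more, both baselines stay. If she plays her baseline action, she retains it and resets her baseline payoff to the payoff just received.

A game is *weakly acyclic* if from every profile a path of strict unilateral improvements leads to a pure Nash equilibrium. We recover Theorem 3.2 of Marden et al.

**Proposition 3** *In a finite weakly acyclic game, the conclusion of Theorem 1 holds for the rule of Marden et al., with pure Nash equilibria in place of strict ones.*

## 6 Conclusion

The success of probe and adjust in finite weakly better reply games can be read off the last few probes. The argument has limits. Its constants can be very poor, since fixing words may be long, and it does not say which strict equilibria are favored. That finer question depends on the overlapping probes, and it is there that resistance trees are useful.

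## Appendix: Proofs

Let $S$ be the set of strict Nash equilibria. A *letter* is a triple $\lambda=(i,x,c)$, where $i$ is a player, $x\in A_i$, and $c$ is *keep* or *revert*. It acts on a profile $a$ as a completed lone probe would:

$$a\lambda=\begin{cases}(x,a_{-i})&\text{if }u_i(x,a_{-i})>u_i(a),\text{ or if these are equal and }c=\textit{keep},\\ a&\text{otherwise.}\end{cases}$$

A *word* is a finite sequence of letters, applied from left to right. A ring of player $i$'s clock in period $t$ carries the letter $(i,x_{it},c_{it})$.

There are two lemmata, both deterministic. The first supplies the fixing word.

**Lemma 4** *In a finite weakly better reply game there is a word $w$ such that $av\in S$ for every profile $a$ and every word $v$ that contains $w$ as a consecutive subword.*

*Proof* Every letter fixes every profile in $S$, by strictness. Every step of a weakly better reply path is the effect of a *keep* letter, so each profile is sent into $S$ by some word.

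Start with the empty word $w$. As long as some profile $a$ has $aw\notin S$, append to $w$ a word that sends $aw$ into $S$. Each extension increases the number of profiles that $w$ sends into $S$, so eventually $w$ sends all of them there. Letters before $w$ merely change the starting profile, and letters after $w$ fix $S$. □

Call an interval of periods $\{t_0,\dots,t_1\}$, with $t_0\ge1$, *orderly* if no clock rings in $t_0$ or $t_1$, and no two rings in the interval fall in the same period or in adjacent periods.

**Lemma 5** *If $\{t_0,\dots,t_1\}$ is orderly and its rings, in order of time, carry the word $v$, then $a_{t_1}=a_{t_0}v$.*

*Proof* Suppose that $i$'s clock rings in period $t$ of the interval, with letter $\lambda$. No clock rings in $t-1$, so nobody is adjusting in $t$. No other clock rings in $t$ or $t+1$. Hence $i$ probes in $t$ and adjusts in $t+1$, while everybody else repeats her action of period $t-1$. This gives $a_{t+1}=a_{t-1}\lambda$.

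The pairs $\{t,t+1\}$ belonging to different rings are disjoint. In any remaining period $r$ with $t_0<r\le t_1$, no clock rings in $r-1$ or $r$, so $a_r=a_{r-1}$. □

*Proof of Theorem 1* Take $w$ from Lemma 4 and let $\ell$ be its length. For each letter $(i,x,c)$ of $w$, take the probability that a draw of player $i$'s action and coin yields $(x,c)$. The product $\gamma$ of these $\ell$ probabilities is positive and does not depend on $\varepsilon$.

Put $s=\lceil1/\varepsilon\rceil$. Say that a block of $s$ consecutive periods *spells* $w$ if it contains exactly $\ell$ rings, in distinct periods, whose letters in order of time form $w$. This requires a choice of $\ell$ periods, the prescribed ring in each, and silence from the other $Ns-\ell$ clock draws. Its probability is therefore

$$\delta_\varepsilon=\binom{s}{\ell}\,\gamma\,\varepsilon^{\ell}(1-\varepsilon)^{Ns-\ell}\;\longrightarrow\;\delta=\frac{\gamma e^{-N}}{\ell!}>0\qquad(\varepsilon\to0),$$

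since $s\varepsilon\to1$. Choose $m\ge1$ with $(1-\delta)^m<1-p$.

Given $n\ge ms$, split the interval $I=\{n-ms+1,\dots,n\}$ into $m$ blocks of length $s$. If $I$ is orderly and some block spells $w$, then $a_n\in S$ by Lemmata 4 and 5.

The blocks are independent, so the probability that none spells $w$ is $(1-\delta_\varepsilon)^m$. For $I$ not to be orderly, one of the at most $2N$ clocks in its end periods must ring, or else two clocks in the same or adjacent periods must both ring. There are at most $2N^2ms$ such pairs, and each pair rings with probability $\varepsilon^2$. Thus

$$\Pr(a_n\notin S)\le(1-\delta_\varepsilon)^m+2N\varepsilon+2N^2ms\,\varepsilon^2 .$$

The right side does not depend on $n$, and it tends to $(1-\delta)^m<1-p$ as $\varepsilon\to0$. □

*Proof of Proposition 2* The word constructed in Lemma 4 uses only *keep* letters, so $\gamma>0$ when all $q_i<1$. Each clock rings with probability at least $\kappa\varepsilon$ and is silent with probability at least $1-\varepsilon$. Hence a block spells $w$ with probability at least $\kappa^\ell\delta_\varepsilon$. The union bound is unchanged, and it suffices to choose $m$ with $(1-\kappa^\ell\delta)^m<1-p$. □

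*Proof of Proposition 3* Let $S$ be the set of pure Nash equilibria, let every coin show *revert*, and use only *revert* letters. These fix every profile in $S$ and realize every strict unilateral improvement, so the proof of Lemma 4 applies.

In a period without rings, each player plays and retains her baseline action, and her baseline payoff becomes her current payoff. Two successive such periods therefore have the same profile. A lone ring with letter $\lambda$ in period $t$, between two such periods, gives $a_{t+1}=a_{t-1}\lambda$. So Lemma 5 holds too, and the proof of Theorem 1 applies as written. □

[^1]: They give a sketch and refer to Huttegger (2013) for further details.

[^2]: One could also let a player start a new probe in a period in which she is due to adjust. The proof covers either convention, since it makes no use of what happens when clocks ring in adjacent periods.

[^3]: As in the original theorem, the probability refers to each period $n$ separately. The players never stop probing, so there is no claim that they remain at an equilibrium forever.
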